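# A FINITE GRAPH IS NOT NECESSARY: CALIBRATING ORTHOGONAL FEEDBACK IN CONTINUOUS WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A correction rule fitted on short action paths is later used on long ones. For orthogonal responses over a finite nominal graph, Anonymous (2027) proved that such reuse can be made uniformly reliable exactly when finitely many response types are significant at each precision. A counterexample over a circle rotation left continuous nominal states without a criterion. We extend the criterion to three families of continuous dynamics and determine all exceptions within them. Throughout, the nominal dynamics are known and Lipschitz, with dense orbits in each strongly connected component. Responses are orthogonal and lie in a known, uniformly Hölder class.

For isometric dynamics on a closed connected manifold, the criterion is valid for all such classes **if and only if the fundamental group is finite**. No arithmetic or spectral-gap hypothesis is needed. For invertible linear recurrences normalized to a sphere, it is valid unless the sphere is a circle and the matrices are conformal for a common inner product. It is also valid whenever each component has an attracting loop. The main step is a uniform Hölder estimate for changes of response coordinates, which in the isometric case is a Livšic regularity theorem without hyperbolicity.

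On a strongly connected base in these positive cases, one-step error $\delta$ within a gauge class costs at most $\delta\,\mathrm{polylog}(1/\delta)$ at every horizon. If that base is a $d$-manifold and the class is $\alpha$-Hölder, learnable and uniformly observable, then $N$ bounded-length queries at chosen states give all-path regret $N^{-\alpha/(2\alpha+d)}$ up to logarithms. This exponent cannot be improved in general.

## 1 INTRODUCTION

A world model can revise its cached futures by carrying one new observation along each of them. The transport rule is calibrated on short paths, while the futures may be arbitrarily long. Anonymous (2027) determined when this works for norm-preserving transports on a finite graph: at every task precision, the candidate class must contain only finitely many significant irreducible types. We call this the *finite-type condition*.

The world models that motivate the question have continuous latent states, and their transports depend on the state. There, the same work found an obstruction. Over an irrational rotation of the circle, a smooth class can be unlearnable although its members differ only by a change of coordinates. This leaves a basic question open. Is the finite-type theory specific to finite graphs, or is the circle exceptional?

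Consider a state on the two-sphere. One irrational rotation confines it to a circle of latitude. A rapidly oscillating coordinate change can resonate with that rotation, so that it is nearly invisible in one step and decisive after many. Now add an irrational rotation about a perpendicular axis. We prove that no coordinate change can hide from both actions, whatever the two angles and whatever the Hölder response. The finite-type condition again characterizes learnability.

The general answer for rigid motion is topological (Theorems 4.2 and 4.3). Among isometric dynamics with dense orbits, the criterion holds on spheres of dimension at least two, on $SO(3)$, and on every other closed connected manifold with finite fundamental group. It fails on all remaining closed connected manifolds. We also classify the recurrences $x\mapsto W_ax/\|W_ax\|$ with invertible matrices and dense orbits on the sphere. Here rigid motion of the circle is the only exception. For arbitrary nonlinear Lipschitz dynamics with dense orbits, one attracting loop is enough.

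The positive results share one mechanism. Nearby states can be joined by a short string of forward and backward actions whose total transport is nearly the identity. Under contraction, such strings come from a classical argument. Isometries offer no contraction, so we build the strings from commutators. The same strings give error bounds that do not depend on the horizon (Section 5).

## 2 Related Work

**Calibration under reuse.** The decision problem and the finite-graph criterion are due to Anonymous (2027, Theorem 4.2). Their Appendix F treats one continuous base, the circle rotation. It contains the counterexample above and a Sobolev threshold for planar responses. We treat responses of every dimension and families of bases with several actions.

**Regularity of coordinate changes.** Over hyperbolic systems, conjugacies between Hölder compact-group cocycles are automatically Hölder (Livšic, 1972; Parry & Pollicott, 1997). Recent work gives rigidity and stability from periodic data (Cekić & Lefeuvre, 2021; 2023; Kalinin & Sadovskaya, 2026). Partially hyperbolic systems are handled through chains of stable and unstable leaves (Brin, 1975; Wilkinson, 2013). These arguments use exponentially converging orbits. Our contracting and non-conformal cases adapt them.

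**Isometric dynamics.** Over circle rotations, automatic regularity fails (Furstenberg, 1961), and positive results impose arithmetic conditions (Karaliolios, 2017). Dense subgroups of compact semisimple groups behave differently. They approximate every element by short words (Kitaev, 1997; Dawson & Nielsen, 2006; Kuperberg, 2023), and they satisfy weak spectral-gap estimates (Dolgopyat, 2002; Varjú, 2013). These estimates control linear equations that decompose under a compact group, as in Dolgopyat & Krikorian (2007). A state-dependent response has no such decomposition in general. To our knowledge, regularity for arbitrary Hölder orthogonal cocycles over these actions, uniformly in the cocycle, is new.

**Compounding model error.** Standard simulation bounds grow with the horizon unless discounting or contraction controls them (Kearns & Singh, 2002; Asadi et al., 2018). Our responses never contract, and in the isometric case neither does the nominal state.

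## 3 Problem and state-dependent responses

A *base* consists of a finite directed multigraph, a nonempty compact metric space $X_v$ at each vertex, and a known Lipschitz map $\Phi_a:X_v\to X_{v'}$ for each edge $a:v\to v'$. It has a root state $o$, from whose vertex all vertices are reachable. States at different vertices are infinitely far apart. Write $X$ for the set of all states and $X_{\mathcal C}$ for those over a strongly connected component $\mathcal C$.

Every base in this paper is assumed **minimal**: from each $x\in X_{\mathcal C}$, the paths inside $\mathcal C$ reach a dense subset of $X_{\mathcal C}$. A finite graph is the case in which each $X_v$ is a point.

A *response* of dimension $r$ assigns a continuous field $T_a:X_v\to O(r)$ to each edge. Along legal paths,

$$T_{pq}(x)=T_q(\Phi_px)\,T_p(x).$$

Let $\|T-S\|_\infty$ be the largest one-step difference and $[T]_\alpha$ the largest $\alpha$-Hölder constant of the fields, both in operator norm. A *Hölder class* is a known nonempty set $\mathcal K$ of responses, closed in $\|\cdot\|_\infty$, on which $[T]_\alpha\le M$ for some $0<\alpha\le1$ and $M<\infty$. It is compact by Arzelà–Ascoli.

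An *intertwiner* from $S$ to $T$ over $\mathcal C$ is a continuous matrix field $J$ on $X_{\mathcal C}$ satisfying

$$T_a(x)J(x)=J(\Phi_ax)S_a(x)\qquad\text{for all internal edges }a. \tag{1}$$

An intertwiner with orthogonal values is a *gauge*. Responses related by a gauge lie in the same *gauge class*.

## 4 Calibration on continuous bases

### 4.1 Task, observations and types

Fix a unit readout $c$. A unit fact $e$ and a root path $p$ have score $f_T(p,e)=c^\top T_p(o)e$. A decision $b\in\{-1,1\}$ has regret $\mathrm{Reg}(b,f)=(|f|-bf)/2$. Calibration observes the score of every basis fact on every root path of length at most $L$. Each is observed $n$ times with independent $N(0,\sigma^2)$ noise, $\sigma>0$. Put

$$\mathcal R_{n,L}=\inf_{\text{learners}}\ \sup_{T\in\mathcal K}\ \sup_{p,\ \|e\|=1}\mathbb E_T\,\mathrm{Reg}\big(b(\text{data},p,e),f_T(p,e)\big),$$

where $p$ ranges over root paths of all lengths. The class is *learnable* if $\inf_{n,L}\mathcal R_{n,L}=0$. The length $L$ may depend on the target accuracy, since a fixed bank visits only finitely many states.

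We also consider *free queries*. These are chosen adaptively, start at any chosen state $x$, and return $c^\top T_p(x)e$ plus independent noise of the same law.

A *summand* of $T$ over $\mathcal C$ is a self-intertwiner whose values are orthogonal projections. It is *irreducible* if it is minimal among nonzero summands. Irreducible summands $P'$ of $S$ and $P$ of $T$ have the same *type* if some intertwiner satisfies $J^\top J=P'$ and $JJ^\top=P$. Each response splits into at most $r$ types (Appendix B.1). Let $P_\pi(T)$ project onto all copies of the type $\pi$, and define

$$a_{\mathcal C}(T,\pi)=\sup_{x\in X_{\mathcal C}}\ \sup_{s\text{ legal from }x}\|P_\pi(T)(x)\,T_s(x)^\top c\|,$$

$$\mathcal F_{\mathcal C}(\epsilon)=\{\pi:\ a_{\mathcal C}(T,\pi)\ge\epsilon\text{ for some }T\in\mathcal K\}.$$

Suffixes $s$ may leave the component. The **finite-type condition** says that $\mathcal F_{\mathcal C}(\epsilon)$ is finite for every $\mathcal C$ and every $\epsilon>0$. On a finite graph, it is the condition of Anonymous (2027).

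### 4.2 Short bridges and the criterion

A *chain* for a response $U$ is a finite sequence of moves within one component. There are three kinds of move:

- a forward action step $x\to\Phi_ax$, with matrix $U_a(x)$;
- a backward action step $\Phi_ax\to x$, with matrix $U_a(x)^\top$;
- a jump between two states, with matrix $I$.

The *transport* of a chain is the ordered product of its matrices. Chains are used only in proofs and need not be executable.

**Definition 4.1 (Short bridges).** A component has *short bridges* if, for every $r,\alpha,M$, there are constants $t_0,\kappa,\gamma,C>0$ and a function $B$ with the following property. Let $U$ have dimension $r$ and $[U]_\alpha\le M$. Let $0<t\le t_0$, $\operatorname{dist}(x,y)\le t$ and $0<\varepsilon\le1/2$. Then some chain from $x$ to $y$ has

1. transport within $Ct^\kappa$ of $I$;
2. at most $C$ jumps, each of length at most $\varepsilon$;
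3. at most $B(t)\log^\gamma(1/\varepsilon)$ action steps.

This is a property of the nominal dynamics alone. Finite graphs have it trivially.

**Theorem 4.2 (Calibration on a continuous base).** *Let $\mathcal K$ be a Hölder class on a minimal base.*

*(a) If the finite-type condition fails, then $\mathcal K$ is not learnable. Any finite number of bounded-length free queries leaves worst-case regret at least some $a_0>0$, independent of their number and length bound.*

*(b) If the condition holds and every component has short bridges, then $\mathcal K$ is learnable.*

**Why bridges replace finiteness.** On a finite graph, a gauge is a finite list of orthogonal matrices, so gauges form a compact set. On a continuous base, gauges between smooth responses may oscillate arbitrarily fast. Bridges prevent this. Equation (1) carries an intertwiner along a chain by the chain's transport, so a transport near $I$ forces its values at the two ends to be close.

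### 4.3 Which nominal dynamics satisfy the criterion

Call a base *obstructed* if, for some $r$ and $c$, it carries an unlearnable class that is compact in $C^\infty$ and whose members are related by smooth gauges. Such a class has at most $r$ types, so the criterion fails on an obstructed base.

**Theorem 4.3 (Classification).** *All bases below are minimal.*

*(a) **Rigid motion.** Let the graph have one vertex, and let the $\Phi_a$ be isometries of a closed connected Riemannian manifold $X$ of positive dimension. If $\pi_1(X)$ is finite, the base has short bridges. Otherwise it is obstructed.*

*(b) **Normalized linear recurrence.** Let the graph have one vertex, with $X=\mathbb S^d$, $d\ge1$, and $\Phi_ax=W_ax/\|W_ax\|$ for invertible $W_a$. If $d=1$ and the $W_a$ are conformal for a common inner product, the base is obstructed. In every other case it has short bridges.*

*(c) **An attracting loop.** In a component of any base, suppose that some loop maps a nonempty open set into itself with Lipschitz constant below one. Then the component has short bridges.*

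Thus, in families (a) and (b), the finite-type condition characterizes learnability for all Hölder classes exactly outside the stated exceptions. The positive cases can also be combined in a graph. A component has short bridges as soon as finitely many loops at one of its vertices have them (Appendix C.1).

**Why commutators build bridges.** Short words can move $x$ very close to $y$, by the Solovay–Kitaev argument. Their transports, however, are arbitrary. To control them, first take words $u_1,\dots,u_k$ that make tiny motions in independent directions. By pigeonhole, one common power $q$ brings all their transports at $x$ near $I$, while the motions remain tiny.

When $\pi_1(X)$ is finite, every small displacement is a product of commutators $\prod_i[u_i^q,y_i]$ with small $y_i$. We approximate the $y_i$ by short words. Their unknown transports cancel, because each appears in a commutator with a matrix near $I$. On a torus, commutators of small motions are trivial and this construction is unavailable.

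**Corollary 4.4 (Regularity without hyperbolicity).** *On a component with short bridges, every intertwiner between responses of dimension $r$ with $[T]_\alpha,[S]_\alpha\le M$ satisfies*

$$\|J(x)-J(y)\|\le C\|J\|_\infty\operatorname{dist}(x,y)^\kappa. \tag{2}$$

*Here $C,\kappa>0$ depend only on the base and on $r,\alpha,M$. In Theorem 4.3(a) with $\pi_1(X)$ finite, every bounded measurable field satisfying (1) almost everywhere agrees almost everywhere with such an intertwiner.*

## 5 The cost of all horizons

Summing one-step errors along a path gives a bound proportional to its length. Within a gauge class, bridges replace that length by a power of a logarithm of the accuracy.

**Theorem 5.1 (Horizon-free error).** *Let the base be minimal and strongly connected, with short bridges. Let the Hölder class $\mathcal K$ meet finitely many gauge classes. There are $C,\gamma$ such that, for all $0<\delta\le1/2$ and all $T,T'\in\mathcal K$ with $\|T-T'\|_\infty\le\delta$,*

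$$\sup_{x,p}\|T_p(x)-T'_p(x)\|\le C\,\delta\log^\gamma(1/\delta).$$

On an obstructed base, no bound tending to zero with $\delta$ holds for all such classes.

Call $\mathcal K$ *uniformly observable* if, for some $L_0$, the matrix $O_T(x)$ with rows $c^\top T_p(x)$, $|p|\le L_0$, has $r$-th singular value bounded away from zero, uniformly in $T$ and $x$.

**Theorem 5.2 (All-path rate).** *Consider a minimal one-vertex base with short bridges on a closed Riemannian manifold of dimension $d\ge1$. Let $\mathcal K$ be a Hölder class with parameters $\alpha,M$, and let $N$ be sufficiently large.*

*(a) If $\mathcal K$ is learnable and uniformly observable, then $N$ nonadaptive free queries of length at most $L_0+1$ give worst-case all-path regret at most $CN^{-\alpha/(2\alpha+d)}\log^{\gamma'}N$, for constants $C,\gamma'$.*

*(b) Let $r\ge2$ and $[S]_\alpha<M$. Suppose $\mathcal K$ contains every $T$ in the gauge class of $S$ that has $[T]_\alpha\le M$ and is sufficiently close to $S$. Then $N$ adaptive free queries of any lengths leave worst-case regret at least $c_1N^{-\alpha/(2\alpha+d)}$, for a constant $c_1>0$.*

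Both parts apply to a small closed neighborhood of an observable $S$ among the members of its gauge class with $[T]_\alpha\le M$. The exponent is that of ordinary Hölder regression (Stone, 1982). For these classes, deciding along every path therefore costs only logarithmic factors more than estimating one Hölder function of the state. Longer calibration paths cannot improve the exponent.

## 6 Discussion and limitations

The finite-type condition is necessary on every minimal base. It is sufficient whenever the nominal dynamics have short bridges, and either contraction or noncommuting rotation can supply them. Within the two classified families, failure requires both rigid motion and an infinite fundamental group.

We do not classify all nonlinear dynamics. Theorem 4.3(b) requires dense orbits on the whole sphere, although part (c) covers any smaller minimal set with an attracting loop. Responses remain orthogonal, and both the nominal model and the class are known. The estimators search finite nets and are not claimed to be efficient. The constants can be large, and the upper rate requires observability and chosen starting states. We make no claim about exact linear tables or about any particular trained network.

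## AI USE STATEMENT

This paper, including its proofs, was produced by a language model. It reports no experiments.

## A Technical sources and conventions

Appendix B adapts the two-point test, component truncation and Haar averaging of Anonymous (2027). Appendix D generalizes the resonance in their Proposition F.1. Lemma B.1 is a classical reduction; see Zimmer (1976) for the measurable version. Lemma C.1 is the usual stable-holonomy estimate, and Lemma C.4 is the Solovay–Kitaev argument. Powers and commutators are traditional tools for producing near-identity matrices (see Thom, 2013). The central new step is Lemma C.5, which controls the transport and reaches a prescribed state at the same time.

We use basic representation theory and three standard facts:

- The isometry group of a closed Riemannian manifold is a compact Lie group.
- The commutator subgroup of a compact connected Lie group is closed, connected and semisimple, with finite fundamental group.
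- Every linear group has a finite-index subgroup that is irreducible in the Zariski topology.

Constants in $\lesssim$ depend on the base and on $r,\alpha,M$. In Appendix E they may also depend on $\mathcal K$ and $\sigma$.

## B Proof of the criterion

### B.1 Types are representations of a compact group

A vector field $f$ is an *invariant section* of $U$ if $f(\Phi_ax)=U_a(x)f(x)$ on internal edges. Intertwiners from $S$ to $T$ are the continuous invariant sections of the response $Z\mapsto T_aZS_a^\top$. This response is orthogonal for the Frobenius norm, and its Hölder constant is at most $[T]_\alpha+[S]_\alpha$.

**Lemma B.1.** *Fix $z\in X_{\mathcal C}$, and let $U$ take values in a compact matrix group $\Lambda$. Let $Y\subset X_{\mathcal C}\times\Lambda$ be the closure of the pairs $(\Phi_pz,U_p(z))$ over internal paths. Then the fibre $K=Y_z$ is a closed subgroup, and each fibre $Y_x$ is a coset $hK$. In any orthogonal representation of $\Lambda$, evaluation at $z$ maps continuous invariant sections bijectively onto $K$-fixed vectors.*

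*Proof.* The maps $(x,h)\mapsto(\Phi_ax,U_a(x)h)$ commute with right multiplication by $\Lambda$. By compactness they have a minimal nonempty closed forward-invariant set. That set projects onto $X_{\mathcal C}$, because the base is minimal. Its right translates are minimal and cover $X_{\mathcal C}\times\Lambda$, and any two are equal or disjoint. The translate containing $(z,I)$ is $Y$.

Put $K=\{g:Yg=Y\}$. If $h,h'\in Y_x$, then $Yh^{-1}h'$ meets $Y$, so $h^{-1}h'\in K$. Hence $Y_x=hK$ and $Y_z=K$.

A continuous invariant section satisfies $f(x)=hf(z)$ for all $(x,h)\in Y$. It is therefore determined by $f(z)$, which is $K$-fixed. Conversely, for a $K$-fixed vector this formula defines an invariant section. Its graph is compact, so it is continuous. □

Apply the lemma to any finite tuple of responses, with $\Lambda$ a product of copies of $O(r)$. Evaluation at $z$ identifies their intertwiners with $K$-equivariant matrices, and it respects products and transposes. Summands and types are thus subrepresentations and irreducible types of $K$. We use three consequences:

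- The nonzero $P_\pi(T)$ are mutually orthogonal and sum to $I$. There are at most $r$ of them.
- If $\pi$ is absent from $S$, then $P_\pi(T)J=0$ for every intertwiner $J$ from $S$ to $T$.
- Summands $P'$ and $P$ with equal type multiplicities admit an intertwiner with $J^\top J=P'$ and $JJ^\top=P$.

### B.2 Learning and continuity

Put $\Delta(T,S)=\sup_p\|c^\top T_p(o)-c^\top S_p(o)\|$.

**Two-point step.** Suppose two models have unit rows $u,u'$ at distance $\eta>0$ on some root path, and their data laws have KL divergence at most $1/8$. The fact $(u-u')/\eta$ gives scores $\pm\eta/2$. By Pinsker's inequality, the two error probabilities of any learner sum to at least $3/4$. One model therefore has expected regret at least $3\eta/16$.

**Lemma B.2.** *A Hölder class is learnable if and only if $\Delta(T_j,S)\to0$ whenever $T_j\to S$ in $\mathcal K$. Failure gives the floor stated in Theorem 4.2(a).*

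*Proof.* Suppose $T_j\to S$ and $\Delta(T_j,S)>\eta$. By the chain rule, $N$ free queries of length at most $L$ have KL divergence at most $NL^2\|T_j-S\|_\infty^2/(2\sigma^2)$. This tends to zero, so the two-point step gives the floor $3\eta/16$.

Conversely, the continuity property makes $\mathcal K$ compact for $\Delta$. Take a finite $\epsilon$-net for $\Delta$. Choose $L$ so that the distance between any two net points is attained, up to $\epsilon$, on a path of length at most $L$. Select the net point $\widehat T$ whose rows are closest to the averaged data, in the maximum over the bank.

As $n\to\infty$, all averaged row noises are at most $\epsilon$ with probability tending to one. On that event, a net point $T^*$ with $\Delta(T,T^*)\le\epsilon$ lies within $2\epsilon$ of the data, and so does $\widehat T$. Hence $\Delta(\widehat T,T^*)\le5\epsilon$ and $\Delta(\widehat T,T)\le6\epsilon$. The sign of the fitted score then has regret at most $6\epsilon$. Off that event, regret is at most one. □

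### B.3 Necessity

Let $\mathcal F_{\mathcal C}(\epsilon)$ be infinite. Choose distinct types $\pi_j$ of weight at least $\epsilon$ in models $T_j$. After passing to a subsequence, $T_j\to S$ and no $\pi_j$ occurs in $S$. Fix a root path $u$ ending at some $z\in X_{\mathcal C}$.

Write $T=T_j$ and $\pi=\pi_j$. Choose $x$ and a suffix $s$ such that $\xi=T_s(x)^\top c$ satisfies $\|P_\pi(T)(x)\xi\|>\epsilon/2$. Put $\xi'=S_s(x)^\top c$ and $P=P_\pi(T)(z)$.

Apply Lemma B.1 to $(T,S)$, and let $\mu$ be the right-$K$-invariant probability on $Y_x$. The matrix

$$Z=\int A^\top\xi\,\xi'^\top B\,d\mu(A,B)$$

is $K$-equivariant, so $PZ=0$. Also $APA^\top=P_\pi(T)(x)$ on $Y_x$. Expanding the square, whose cross term is $-2\operatorname{tr}(PZ)=0$, gives

$$\int\|P(A^\top\xi-B^\top\xi')\|^2\,d\mu\ \ge\ \|P_\pi(T)(x)\xi\|^2>\epsilon^2/4.$$

Some $(A,B)\in Y_x$ thus has $\|A^\top\xi-B^\top\xi'\|>\epsilon/2$. By the definition of $Y$ and continuity of $T_s$ and $S_s$, there is an actual path $q$ from $z$ such that the two rows of $qs$ differ by more than $\epsilon/2$. Adding the prefix $u$ gives

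$$\Delta(T_j,S)\ge\epsilon/2-|u|\,\|T_j-S\|_\infty .$$

Lemma B.2 now proves Theorem 4.2(a). □

### B.4 Sufficiency

Let $f$ have modulus of continuity $\omega$ and *defect* $\delta=\sup_{a,x}\|f(\Phi_ax)-U_a(x)f(x)\|$. Each action step adds error at most $\delta$, and orthogonal matrices do not enlarge earlier errors. A bridge from $x$ to $y$ with transport $H$ therefore gives

$$\|f(y)-Hf(x)\|\le\delta\,B(t)\log^\gamma(1/\varepsilon)+C\omega(\varepsilon). \tag{3}$$

For an intertwiner, $\delta=0$. Letting $\varepsilon\to0$ and using $\|H-I\|\le Ct^\kappa$ proves (2) at distances up to $t_0$. Larger distances only change the constant.

Now assume the finite-type condition, and let $T_j\to S$. Fix $\tau>0$. On each component, put $P_j=\sum_{\pi\in\mathcal F_{\mathcal C}(\tau)}P_\pi(T_j)$. Every omitted type has weight below $\tau$, so

$$\|(I-P_j(x))\,T_{j,s}(x)^\top c\|\le\sqrt r\,\tau\qquad\text{for all }x,s.$$

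Let $m$ be the number of components. A root path visits at most $m$ of them. Insert $P_j$ at its first state in each, in path order. Each insertion changes the row by at most $\sqrt r\tau$, since the prefix has norm at most one and the suffix is still unmodified. The resulting truncated row is within $m\sqrt r\tau$ of the true row.

Within any subsequence, pass to a further one on which the multiplicities of the finitely many retained types are constant. Call its first member $T_1$. On each component, choose intertwiners $J_j$ from $T_1$ to $T_j$ with $J_j^\top J_j=P_1$ and $J_jJ_j^\top=P_j$. Every internal path $q$ then satisfies

$$T_{j,q}(x)P_j(x)=J_j(\Phi_qx)\,T_{1,q}(x)\,J_j(x)^\top. \tag{4}$$

By (2) and Arzelà–Ascoli, we may assume that the $J_j$ converge uniformly. The blocks (4) then converge uniformly in both $q$ and $x$.

A truncated row contains at most $m$ such blocks and $m-1$ crossing matrices, all of norm at most one. The truncated rows are therefore uniformly Cauchy, and $\limsup_{i,j}\Delta(T_i,T_j)\le2m\sqrt r\tau$. On each fixed path the true rows converge to those of $S$. Hence $\limsup_j\Delta(T_j,S)\le2m\sqrt r\tau$ along this subsequence.

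The original subsequence and $\tau$ were arbitrary, so $\Delta(T_j,S)\to0$. Lemma B.2 proves Theorem 4.2(b). □

## C Construction of bridges

### C.1 Converging pairs and attracting loops

**Lemma C.1.** *Suppose a common sequence of forward or backward actions carries $x,y$ to states $x_j,y_j$ with $\operatorname{dist}(x_j,y_j)\le C_0\theta^jt$ for all $j\ge0$, where $\theta<1$ and $t\le1$. Then some chain from $x$ to $y$ has one jump of length at most $\varepsilon$, has $O(\log(1/\varepsilon))$ action steps, and has transport within $O(t^\alpha)$ of $I$.*

*Proof.* Follow the sequence from $x$ until $C_0\theta^j\le\varepsilon$. Jump to $y_j$ and retrace the sequence to $y$. The transport is $H_y^\top H_x$, where $H_x$ and $H_y$ are the products along the two trajectories. Telescoping gives $\|H_x-H_y\|\le M\sum_{i\ge0}(C_0\theta^it)^\alpha$. □

*Proof of Theorem 4.3(c).* Let $O$ be the open set. By minimality, the open sets $\Phi_p^{-1}(O)$ over internal paths $p$ cover the component. Take a finite subcover and a Lebesgue number for it. Every sufficiently close pair enters $O$ under one of finitely many Lipschitz maps. Repeating the loop then gives the hypothesis of Lemma C.1, with uniform constants. □

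**Transfer from one vertex.** Suppose finitely many loops at $v$, regarded as actions on $X_v$, have short bridges. Their responses are uniformly Hölder. Move a close pair $x,y$ to $X_v$ by a fixed internal path $u$, bridge there with transport $H$, and retrace $u$. The total transport $U_u(y)^\top HU_u(x)$ is within $O(t^\kappa+t^\alpha)$ of $I$. So the whole component has short bridges.

### C.2 Rigid motion

Let $G$ be the closure of the group generated by the $\Phi_a$. Let $G^\circ$ be its identity component, and put $G_s=[G^\circ,G^\circ]$. Minimality makes $G$ transitive on $X$. Since $X$ is connected, $G^\circ$ is transitive too.

**Lemma C.2.** *The group $G_s$ is transitive if and only if $\pi_1(X)$ is finite. If it is not transitive, some nontrivial continuous character $\chi:G^\circ\to U(1)$ is trivial on the stabilizer $G^\circ_o$.*

*Proof.* If $G_s$ is transitive, the sequence $\pi_1(G_s)\to\pi_1(X)\to\pi_0((G_s)_o)$ is exact and both ends are finite.

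Otherwise, $G_sG^\circ_o$ is a proper closed normal subgroup of $G^\circ$. The quotient is a nontrivial torus, which supplies $\chi$. The map $go\mapsto\chi(g)$ is then a submersion $X\to U(1)$. If $\pi_1(X)$ were finite, this map would lift to a real function without critical points on the compact universal cover. That is impossible. □

For the rest of this subsection, assume that $G_s$ is transitive. Give it a bi-invariant Riemannian metric, and write $|g|$ for the distance to the identity. Let $E_1,\dots,E_k$ be an orthonormal basis of its Lie algebra $\mathfrak g$. Write $[g,h]=ghg^{-1}h^{-1}$.

A *word* $w$ is a formal composition of the maps $\Phi_a^{\pm1}$, read from right to left. We use the same letter for its isometry. It defines a chain without jumps from each $x$, with transport $U_w(x)$. Because the maps are isometries, a word of length $\ell$ satisfies

$$\|U_w(x)-U_w(x')\|\le M\ell\operatorname{dist}(x,x')^\alpha. \tag{5}$$

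**Lemma C.3 (Commutator coordinates).** *There is $c_0>0$ with the following property. If $0<s\le c_0$, $\|E_i'-E_i\|\le c_0$ for all $i$, and $g\in G_s$ has $|g|\le c_0s$, then*

$$g=\prod_{i=1}^k[\exp(sE_i'),y_i]\qquad\text{for some }y_i\in G_s\text{ with }|y_i|\lesssim|g|/s.$$

*Proof.* Consider

$$\Psi(s,E',Z)=s^{-1}\log\prod_i[\exp(sE_i'),\exp Z_i].$$

The logarithm vanishes at $s=0$, so $\Psi$ extends smoothly there. Also $\Psi(s,E',0)=0$. At $(0,E,0)$, the derivative in $Z$ is $Z\mapsto\sum_i[E_i,Z_i]$, with Lie brackets. This map is onto, because $\mathfrak g=[\mathfrak g,\mathfrak g]$.

Restrict $Z$ to a complement of its kernel. The inverse function theorem with parameters solves $\Psi=s^{-1}\log g$ with $\|Z\|\lesssim|g|/s$. □

**Lemma C.4 (Solovay–Kitaev).** *There is $\gamma_0$ such that, for $0<\varepsilon\le1/2$, every element of $G_s$ is within $\varepsilon$ of a word that lies in $G_s$ and has length $O(\log^{\gamma_0}(1/\varepsilon))$.*

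*Proof.* Words lying in $G^\circ$ are dense in $G^\circ$, so products of their commutators are dense in $G_s$. This gives a finite net at any fixed accuracy.

Suppose the words in $G_s$ of length at most $\ell$ are $\varepsilon$-dense, with $\varepsilon$ small. Given $g$, take such a word $w$ with $|gw^{-1}|\le\varepsilon$. Lemma C.3 with $s=\sqrt\varepsilon$ writes $gw^{-1}$ as a product of $k$ commutators of elements of size $O(\sqrt\varepsilon)$.

Replace these elements by words within $\varepsilon$. The commutator map is constant when either argument is the identity, so its derivatives in this region are $O(\sqrt\varepsilon)$. The replacement error is thus $O(\varepsilon^{3/2})\le\varepsilon^{5/4}$, and the new length is at most $(4k+1)\ell$. Iteration gives the claim with $\gamma_0=\log(4k+1)/\log(5/4)$. □

**Lemma C.5 (Steering with small transport).** *Put $D=kr^2$, and let $t>0$ be sufficiently small in terms of the base and $r,\alpha,M$. Let $[U]_\alpha\le M$, let $\operatorname{dist}(x,y)\le t$, and let $Q$ be an integer with $1\le Q\le t^{-\alpha/12}$. Then some word $w$ of length $O(Q\log^{\gamma_0}(1/t))$ satisfies*

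$$\operatorname{dist}(wx,y)\le t^2,\qquad\|U_w(x)-I\|\lesssim Q^{-1/D}+t^{\alpha/7}.$$

*Proof.* Put $\ell=\log^{\gamma_0}(1/t)$. The orbit map $G_s\to X$ is a submersion, so $y=gx$ for some $g\in G_s$ with $|g|\lesssim t$. By conjugation, the constant does not depend on $x$.

*Step 1: small independent motions.* By Lemma C.4, choose words $u_i\in G_s$ of length $O(\ell)$ within $t$ of $\exp(t^{1/3}E_i)$. As isometries, $u_i=\exp(t^{1/3}E_i')$ with $\|E_i'-E_i\|\lesssim t^{2/3}$.

*Step 2: one common power.* Let $H_i=U_{u_i}(x)$. The $Q+1$ tuples $(H_1^j,\dots,H_k^j)$, $0\le j\le Q$, lie in $[-1,1]^D$. Divide this cube into $\lfloor Q^{1/D}\rfloor^D$ equal cells. Two tuples share a cell. By orthogonality, the difference $q$ of their exponents satisfies

$$1\le q\le Q,\qquad\|H_i^q-I\|\lesssim Q^{-1/D}\quad\text{for every }i. \tag{6}$$

*Step 3: reaching the target.* Put $s=qt^{1/3}$, so that $t^{1/3}\le s\le t^{1/4}$ and $u_i^q=\exp(sE_i')$. Lemma C.3 gives $g=\prod_i[u_i^q,y_i]$ with $|y_i|\lesssim t^{2/3}$. Choose words $v_i\in G_s$ of length $O(\ell)$ within $t^3$ of $y_i$, and set

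$$w=\prod_{i=1}^k[u_i^q,v_i].$$

This word has length $O(Q\ell)$. By bi-invariance it is within $2kt^3$ of $g$. Hence $\operatorname{dist}(wx,y)\le t^2$ for small $t$.

*Step 4: cancellation of the transport.* The word consists of $2k(q+1)$ blocks $u_i^{\pm1}$ and $v_i^{\pm1}$. Each block moves every state by $O(t^{1/3})$. Along the chain from $x$, every block therefore starts and ends within $O(Qt^{1/3})=O(t^{1/4})$ of $x$. States inside a block may be far from $x$, but (5) does not depend on them.

By (5), the transport of each block is within $O(\ell t^{\alpha/4})$ of $H_i^{\pm1}$ or $U_{v_i}(x)^{\pm1}$, respectively. Summing over the blocks gives

$$\Big\|U_w(x)-\prod_i[H_i^q,U_{v_i}(x)]\Big\|\lesssim Q\ell\,t^{\alpha/4}\le\ell\,t^{\alpha/6}\lesssim t^{\alpha/7}.$$

Orthogonal matrices satisfy $\|[A,V]-I\|\le2\|A-I\|$, whatever $V$ is. By (6), the displayed product is within $O(Q^{-1/D})$ of $I$. □

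*Proof of the positive part of Theorem 4.3(a).* Take $t_0\le1/e$ small enough for Lemma C.5 and for $t_0^{-\alpha/24}\ge2^D$. For $t\le t_0$ and $j\ge0$, put

$$t_j=t^{2^j},\qquad Q_j=2^{jD}\lceil t^{-\alpha/24}\rceil.$$

Then $Q_j\le t^{-(j+2)\alpha/24}\le t_j^{-\alpha/12}$, since $j+2\le2^{j+1}$.

Start at $x$. At stage $j$, the current state is within $t_j$ of $y$. If $t_j\le\varepsilon$, jump to $y$ and stop. Otherwise apply Lemma C.5 with $t_j$ and $Q_j$, which brings the state within $t_{j+1}$ of $y$. The total transport differs from $I$ by at most a constant times

$$\sum_{j\ge0}\big(Q_j^{-1/D}+t_j^{\alpha/7}\big)\lesssim t^{\alpha/(24D)}.$$

Every stage that uses the lemma has $2^j\le\log(1/t_j)<\log(1/\varepsilon)$. The total number of action steps is therefore $O(t^{-\alpha/24}\log^{D+\gamma_0}(1/\varepsilon))$. There is one jump. □

*Proof of the measurable part of Corollary 4.4.* Let $f$ be an almost everywhere invariant section with $\|f\|\le1$. Let $f_h(x)$ be its average over the ball of small radius $h$ about $x$. Isometries preserve balls and volume, so $f_h$ has defect $O(h^\alpha)$. Its Lipschitz constant is $O(1/h)$. Applying (3) with $\varepsilon=h^2$ gives, for $\operatorname{dist}(x,y)\le t\le t_0$,

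$$\|f_h(x)-f_h(y)\|\lesssim t^\kappa+B(t)h^\alpha\log^\gamma(1/h)+h.$$

Let $h\to0$ at Lebesgue points. Then $f$ is Hölder on a set of full measure. Its continuous extension is invariant everywhere. □

### C.3 Normalized linear recurrences

*Proof of Theorem 4.3(b).* Rescale the matrices so that $|\det W_a|=1$, and let $\Gamma$ be the group they generate. It is bounded exactly when the original matrices are conformal for a common inner product. In that case, a linear change of coordinates conjugates the dynamics smoothly to isometries of $\mathbb S^d$. Part (a) applies, and $\pi_1(\mathbb S^d)$ is infinite exactly when $d=1$.

Now let $\Gamma$ be unbounded. By minimality, it preserves no nonempty finite union of nonzero proper subspaces.

*Some $W\in\Gamma$ has eigenvalues of unequal modulus.* Otherwise all eigenvalues have modulus one, so traces are bounded on $\Gamma$. The algebra spanned by $\Gamma$ acts irreducibly. It is therefore semisimple, and the form $\operatorname{tr}(AB)$ is nondegenerate on it. For a basis $g_i\in\Gamma$ of this algebra, the numbers $\operatorname{tr}(gg_i)$ are linear coordinates of $g$. They are bounded on $\Gamma$, a contradiction.

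Let $F\subset\mathbb R^{d+1}$ be the sum of the generalized eigenspaces of $W$ of nonmaximal modulus. It is nonzero and proper. The Jordan form gives $\theta<1$ such that

$$\frac{\|W^j\nu\|}{\|W^jx\|}\lesssim\theta^j\frac{\|\nu\|}{\operatorname{dist}(x,F)}\qquad(\nu\in F,\ x\notin F,\ j\ge0). \tag{7}$$

*For each $x\ne0$, the spaces $g^{-1}F$ with $g\in\Gamma$ and $gx\notin F$ span $\mathbb R^{d+1}$.* Suppose they all lie in a hyperplane $F'$. Let $\Gamma_0$ be a Zariski-irreducible subgroup of finite index. It is covered by the Zariski-closed sets $\{g:gx\in F\}$ and $\{g:g^{-1}F\subset F'\}$, so it lies in one of them. Then $\Gamma_0x$ or $\Gamma_0F$ spans a nonzero proper $\Gamma_0$-invariant subspace. Its finitely many $\Gamma$-translates form an invariant union, a contradiction.

Fix $x_*\in\mathbb S^d$. Choose a basis $\nu_0,\dots,\nu_d$ and elements $g_i\in\Gamma$ with $g_i\nu_i\in F$ and $g_ix_*\notin F$. For $x,y$ near $x_*$, write $y-x=\sum_i\lambda_i\nu_i$, where $|\lambda_i|\lesssim\operatorname{dist}(x,y)$.

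Add these terms to $x$ one at a time. All intermediate vectors remain near $x_*$, so their images under each $g_i$ stay away from $F$. By (7), the two unit vectors before and after the $i$-th addition converge exponentially under $g_i$ followed by repetitions of $W$. Lemma C.1 joins them by a chain.

Concatenating these $d+1$ chains gives a bridge from $x$ to $y$. A finite cover of the sphere and its Lebesgue number make the constants uniform. □

## D The obstruction for infinite fundamental group

We prove the remaining part of Theorem 4.3(a). Take $\chi$ from Lemma C.2, and put $l=[G:G^\circ]$.

**Oscillating fields.** For $q\ge1$, let $\rho_q$ be the representation of $G$ on $\mathbb C^l$ induced from $\chi^q$. With coset representatives $g_1=1,\dots,g_l$, it is given by

$$\rho_q(g)e_i=\chi(g_{i'}^{-1}gg_i)^q\,e_{i'}\qquad\text{when }gg_i\in g_{i'}G^\circ. \tag{8}$$

On $G^\circ$, it is a sum of characters whose differentials have norm $q\|d\chi\|$ in an $\operatorname{Ad}(G)$-invariant metric. Hence different $\rho_q$ share no irreducible constituent. By density, the same holds for the tuples $(\rho_q(\Phi_a))_a$.

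Average $\rho_q(g)e_1$ over the stabilizer $G_o$. The first coordinate of the average is positive, because $\chi$ is trivial on $G_o\cap G^\circ$. Normalizing gives a $G_o$-fixed unit vector $v_q$. The field $V_q(go)=\rho_q(g)v_q$ is well defined and smooth, and

$$V_q(\Phi_ax)=\rho_q(\Phi_a)V_q(x),\qquad\|V_q\|_{C^i}\le C_iq^i.$$

**Resonance.** As $g$ ranges over the $\Phi_a$, formula (8) involves the $q$-th powers of finitely many unit complex numbers $\zeta$. Put $q_1=1$ and $q_{j+1}=q_j+n_j$. Here $n_j\ge1$ is chosen by pigeonhole so that $|\zeta^{n_j}-1|\le2^{-j}q_j^{-j}$ for all these $\zeta$. Then $\rho_{q_j}(\Phi_a)$ converges to a unitary matrix $B_a$, with

$$\|\rho_{q_j}(\Phi_a)-B_a\|\le2q_j^{-j}.$$

The tuple $(B_a)$ has at most $l$ irreducible constituents. After discarding finitely many $j$, it shares none with $(\rho_{q_j}(\Phi_a))_a$.

**The class.** Work in $\mathbb R\oplus\mathbb C^l=\mathbb R^{2l+1}$, with $c$ spanning the first summand. Put $A_a=1\oplus B_a$ and $A_a^j=1\oplus\rho_{q_j}(\Phi_a)$. The reflection

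$$R_j(x)=I-(c-V_{q_j}(x))(c-V_{q_j}(x))^\top$$

exchanges $c$ and $V_{q_j}(x)$. It satisfies $R_j(\Phi_ax)A_a^jR_j(x)=A_a^j$. Define

$$T_{j,a}(x)=R_j(\Phi_ax)\,A_a\,R_j(x).$$

Each $T_j$ is related to the constant response $A$ by a smooth gauge. Moreover,

$$T_{j,a}(x)-A_a=R_j(\Phi_ax)(A_a-A_a^j)R_j(x)+(A_a^j-A_a).$$

The right side has $C^i$ norm $O(q_j^{\,i-j})$, which tends to zero for each fixed $i$. Thus $\{A\}\cup\{T_j\}_j$ is compact in $C^\infty$.

**The conflict.** With the fact $e=c$, every path has score $1$ under $A$. Under $T_j$, the score is

$$\operatorname{Re}\langle\rho_{q_j}(\Phi_p)v_{q_j},\,B_pv_{q_j}\rangle.$$

The closure of the pairs $(\rho_{q_j}(\Phi_p),B_p)$ is a closed subsemigroup of a compact group, hence a group. Its two representations share no constituent. By Schur orthogonality, the Haar average of the score is zero. Some actual path therefore has score below $1/2$.

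Hence $\Delta(T_j,A)\ge1/2$ although $T_j\to A$. By Lemma B.2, the class is not learnable. □

## E Horizon-free error and rates

### E.1 Proof of Theorem 5.1

By (2) and Arzelà–Ascoli, a sequence of gauges from a fixed response to members of $\mathcal K$ has a uniformly convergent subsequence. Each gauge class is therefore closed in $\mathcal K$, and the finitely many classes are a positive distance apart. The bound is trivial when $\delta$ is bounded away from zero. So we may assume that $\delta$ is small and that $T,T'$ lie in the class of a fixed $S\in\mathcal K$.

Let $R$ and $R'$ be gauges from $S$ to $T$ and $T'$. Put $f=R'^\top R$. This field is uniformly Hölder by (2). For every path,

$$f(\Phi_px)-S_p(x)f(x)S_p(x)^\top=R'(\Phi_px)^\top\big(T_p(x)-T_p'(x)\big)R(x)S_p(x)^\top. \tag{9}$$

In particular, $f$ has defect $O(\delta)$ for the fixed response $U_a:Z\mapsto S_aZS_a^\top$.

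Take $Y$ and $K$ from Lemma B.1 for $U$, with $z=o$. Let $f_*$ be the invariant section with $f_*(o)=\int_Khf(o)\,dh$, and put $g=f-f_*$. By (2), $g$ is uniformly $\kappa$-Hölder. It has defect $O(\delta)$, and $\int_Khg(o)\,dh=0$.

Fix $t_1\le t_0$ so that bridges at scale $t_1$ have transport within $1/4$ of $I$. By compactness of $Y$, there is a finite set of root paths with the following property. For each $(x,h)\in Y$, one of these paths ends within $t_1$ of $x$ and has transport within $1/4$ of $h$.

Follow that path by a bridge to $x$ with $\varepsilon=\delta^{1/\kappa}$. The combined transport is within $1/2$ of $h$. By (3),

$$\|g(x)-hg(o)\|\le\eta+\tfrac12\|g(o)\|\quad\text{for all }(x,h)\in Y,\qquad\text{where }\eta\lesssim\delta\log^\gamma(1/\delta).$$

Set $x=o$ and average over $h\in K$. This gives $\|g(o)\|\le2\eta$, and then $\|g\|_\infty\le4\eta$. The left side of (9) is unchanged when $f$ is replaced by $g$. Hence $\|T_p(x)-T'_p(x)\|\le8\eta$ for all $x$ and $p$. □

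### E.2 Proof of Theorem 5.2

**Upper bound.** Uniform observability bounds the weight of every occurring type away from zero. By Theorem 4.2(a), a learnable class then has finitely many types in total. It meets finitely many gauge classes, so Theorem 5.1 applies.

Put $h=(\log N/N)^{1/(2\alpha+d)}$, and take an $h$-net of $X$ with $O(h^{-d})$ points. Divide the queries equally among net points, basis facts and paths of length at most $L_0+1$. With probability at least $1-1/N$, every averaged noise is

$$O\Big(\sqrt{\log N/(Nh^d)}\Big)=O(h^\alpha).$$

From a finite $h^\alpha$-net of $\mathcal K$, choose the model $\widehat T$ that best fits these averages in maximum norm. On the good event, its queried rows are within $O(h^\alpha)$ of the true rows. Rows of bounded length are uniformly $\alpha$-Hölder, so the same bound holds at every state.

Both $O_T(\Phi_ax)$ and $O_T(\Phi_ax)T_a(x)$ consist of such rows. Suppressing arguments,

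$$O_T(T_a-\widehat T_a)=(O_TT_a-O_{\widehat T}\widehat T_a)+(O_{\widehat T}-O_T)\widehat T_a=O(h^\alpha).$$

Observability gives $\|T-\widehat T\|_\infty\lesssim h^\alpha$. By Theorem 5.1, every score error is $O(h^\alpha\log^\gamma N)$, and so is every regret. The bad event contributes at most $1/N$.

**Lower bound.** Put $h=N^{-1/(2\alpha+d)}$. Choose at least a constant times $h^{-d}$ disjoint balls of radius $h$ that avoid $o$, with centers $x_i$. Fix a skew matrix $\Omega$ with $\Omega c\ne0$. For a small constant $\beta>0$, define

$$R_i(x)=\exp\!\big(\beta\,(h-\operatorname{dist}(x,x_i))_+^\alpha\,\Omega\big),\qquad T^i_a(x)=R_i(\Phi_ax)S_a(x)R_i(x)^\top.$$

Then $[T^i]_\alpha\le[S]_\alpha+O(\beta)\le M$ and $\|T^i-S\|_\infty\lesssim h^\alpha$. Thus $T^i\in\mathcal K$ for large $N$.

The gauges cancel along every path. A query mean under $T^i$ therefore differs from its mean under $S$ by $O(\beta h^\alpha)$, and only if the query starts or ends in ball $i$.

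Fix a learner. Under $S$, the expected numbers of such queries sum over $i$ to at most $2N$. For some $i$, that number is $O(Nh^d)$. The chain rule gives

$$\mathrm{KL}(\mathbb P_S\,\|\,\mathbb P_{T^i})\lesssim\beta^2Nh^{d+2\alpha}=\beta^2,$$

which is at most $1/8$ when $\beta$ is small.

By minimality, some root path ends within $h/2$ of $x_i$. On that path, the rows of $S$ and $T^i$ differ by at least a constant times $\beta h^\alpha$. The two-point step of Appendix B.2 completes the proof. □
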